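\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\bpi}{\bar{\pi}}

\begin{document}
\title{Multiple Stopping Time POMDPs: A Short Proof of the Nested Switching Curve Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcaster who may insert $L$ advertisements into a live stream, and who sees audience engagement only through noise, faces a multiple stopping problem for a hidden Markov chain. Krishnamurthy, Aprem and Bhatt showed that an optimal policy is monotone and is described by $L$ switching curves, with connected and nested stopping sets. The hypotheses are that the transition matrix $P$ and the observation matrix are totally positive of order two, and that the reward vector $r$ and the vector $(I-\rho P)r$ have decreasing entries, where $\rho\in(0,1]$ is the discount factor. (Their 2016 preprint misprints the last hypothesis with $P$ transposed.) This paper gives a short, self-contained proof. The advantage of stopping over continuing obeys a closed recursion in which every term is monotone. One induction therefore gives both monotonicity and nesting, without dividing the belief space into regions. For $\rho=1$, the conclusions concern the policy defined by Bellman's equation, which is optimal whenever an optimal policy exists.
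\end{abstract}
\begin{IEEEkeywords}
POMDP, multiple stopping, structural result, monotone likelihood ratio, switching curve, advertisement scheduling
\end{IEEEkeywords}

\section{Introduction}
Advertisements (ads) on a live channel earn most when the audience is engaged. Engagement changes during a broadcast, it is seen only indirectly, and the number of ads is limited. Krishnamurthy, Aprem and Bhatt~\cite{KAB16} modelled the resulting scheduling task as a partially observed Markov decision process (POMDP) with $L$ stops. Their main result~\cite[Theorem~1]{KAB16} assumes total positivity of the model and monotonicity of the rewards, namely (A1)--(A4) below. It asserts that an optimal policy is monotone along lines in the belief simplex, that its stopping and continuance sets are connected and separated by a switching curve, and that the stopping sets grow with the number of ads left. This paper gives a simpler proof of that theorem.

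{\em Problem Formulation: }Let $D_l(\pi)$ be the \emph{stopping advantage}: the value of stopping minus the value of continuing, at belief $\pi$ with $l$ stops left. The structure of the policy follows once $D_l(\pi)$ is known to be increasing in $l$ and, for the monotone likelihood ratio (MLR) order, in $\pi$. We obtain this in two steps:
\begin{itemize}
\item[1.)] With no assumptions on the model, the advantages at successive steps $k$ of value iteration satisfy
\begin{equation}
D_{k+1,l}(\pi)=c'\pi+K\big(D_{k,l-1}^{+}-D_{k,l}^{-}\big)(\pi),\qquad c=(I-\rho P)r.
\label{eq:rec}
\end{equation}
Here $K$ is the discounted expectation over the next belief, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The reason is that stopping with $l$ ads left and continuing with $l-1$ ads left lead to the same future.
\item[2.)] Both $x^+$ and $-x^-$ increase with $x$. Under (A1)--(A4), the recursion therefore carries monotonicity in $\pi$ and in $l$ from each step to the next.
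\end{itemize}

{\em Structural Results: }The proof in~\cite{KAB16} studies the marginal value of a stop. It expresses that value piecewise on three regions, by a formula that presupposes nesting. It then compares consecutive marginal values on four regions to recover nesting. A further induction on a piecewise formula, started from a specially chosen value function, gives monotonicity in the belief. Recursion~\eqref{eq:rec} replaces all of these steps. It starts from the zero value function, and neither monotonicity property depends on the other. We need one property of the Bayesian filter, and we prove it directly. The only result about POMDPs that we quote is finite-horizon dynamic programming.

Two points in the statement of~\cite{KAB16} need care. First, (A4) is printed there with $P'$ in place of $P$. The proof in~\cite{KAB16} uses $(I-\rho P)r$, and the later version~\cite{KAB18} states the hypothesis in that form. We do the same, and show that the transposed version is false. Second, \cite{KAB16} allows $\rho=1$ and defines the optimal policy through Bellman's equation. We prove the structure of that policy for every $\rho\in(0,1]$. At $\rho=1$ it can happen that no policy attains the optimal reward; when some policy does, this one does too.

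{\em Context: }Nested stopping sets for a partially observed chain go back to Nakai~\cite{Nak85}, for a finite horizon. Hammar and Stadler~\cite{HS21} apply this theory to intrusion prevention. The closest work to~\eqref{eq:rec} that we know is due to Ano. For options on a fully observed random walk, \cite[Lemma~3.4]{Ano26a} writes the marginal value as a median. That lemma assumes that consecutive continuation premia are ordered and treats three cases. The first display in its proof is algebraically equivalent to our identity~\eqref{eq:W}. The simplification here comes from writing the identity in terms of the advantage, where it is already monotone, so that the median, the ordering hypothesis and the cases are not needed. A recursion like~\eqref{eq:rec} without the negative part holds for one-step look-ahead functions in monotone problems; see \cite[Corollary~2.1]{Ano26b}, where it is credited to Ano and Tamaki.

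Subtracting the immediate reward so that $c$ appears is an idea already used in~\cite{KAB16}. The filter property (Proposition~\ref{prop:K}) is classical~\cite{Lov87,Kri16}. Our proof of it combines the composition formula of total positivity~\cite{Kar68} with the familiar pairing argument for the likelihood ratio order~\cite{SY91}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:structure} states the theorem and the three propositions behind it. Section~\ref{sec:examples} gives examples for the two points raised above. Definitions and proofs are in the appendices.

\section{Multiple Stopping on Live Channels: Model and Problem Formulation}
\label{sec:model}
Throughout, a prime denotes transposition, $\ind$ is an indicator, and ``increasing'' and ``decreasing'' are meant in the weak sense.

\subsection{Live Channel Model}
The model is that of~\cite{KAB16}.
\begin{enumerate}
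\item \textbf{Engagement}: $X_t$ is a Markov chain on $\{1,\dots,S\}$, $S\ge2$, with transition matrix $P$. Its initial law $\pi$ belongs to the simplex $\Pi$ of probability vectors, whose vertices are $e_1,\dots,e_S$.
\item \textbf{Observations}: Given the chain, $Y_1,Y_2,\dots$ are independent, and $Y_t=y$ with probability $B(X_t,y)$. They take values in a countable, totally ordered set $(\mathcal{Y},\prec)$. In~\cite{KAB16}, $Y_t$ is a Poisson viewer count with mean $g_{X_t}$.
\item \textbf{Rewards}: At each time $t\ge0$, a policy uses $Y_1,\dots,Y_t$ to choose $u_t=1$ (Stop, and show an ad) or $u_t=2$ (Continue). Stopping earns $r(X_t)\ge0$ and continuing earns nothing. At most $L$ stops are allowed, and actions affect neither the chain nor the observations.
\end{enumerate}

\subsection{Ad Scheduling: Stochastic Dynamic Programming}
The optimal reward with $l$ stops available is
\begin{equation}
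V_l(\pi)=\sup\ \E\Big\{\sum_{t\ge0}\rho^t\, r(X_t)\,\ind(u_t=1)\Big\},\qquad \rho\in(0,1],
\label{eq:value}
\end{equation}
where the supremum is over policies that stop at most $l$ times. A policy is \emph{optimal} if it attains this supremum. Clearly $V_0=0$ and $V_{l-1}\le V_l\le l\max_i r(i)$.

The belief $\pi_t$ is the law of $X_t$ given $Y_1,\dots,Y_t$. It satisfies $\pi_{t+1}=T(\pi_t,Y_{t+1})$, where
\[
T(\pi,y)=\frac{B_yP'\pi}{\sigma(\pi,y)},\qquad \sigma(\pi,y)=\mathbf{1}'B_yP'\pi,\qquad B_y=\operatorname{diag}\big(B(1,y),\dots,B(S,y)\big).
\]
Write $R(\pi)=r'\pi$, and for bounded $f:\Pi\to\mathbb{R}$ put
\[
(Kf)(\pi)=\rho\sum_{y:\,\sigma(\pi,y)>0}f\big(T(\pi,y)\big)\,\sigma(\pi,y).
\]
The operator $K$ is linear and preserves pointwise inequalities. Since $\sum_yB_y=I$, we have $(KR)(\pi)=\rho\,r'P'\pi$, so
\begin{equation}
(R-KR)(\pi)=c'\pi,\qquad c=(I-\rho P)r.
\label{eq:c}
\end{equation}
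For $l\ge1$, Bellman's equation and the stopping advantage are
\begin{equation}
V_l=\max\{R+KV_{l-1},\ KV_l\},\qquad D_l=R+KV_{l-1}-KV_l.
\label{eq:bellman}
\end{equation}
Let $\mu^*$ choose a maximizing action, and stop in case of a tie:
\begin{equation}
\mu^*(\pi,l)=
\begin{cases}
1 & \text{if }\pi\in S^l=\{\pi: D_l(\pi)\ge0\},\\
2 & \text{if }\pi\in C^l=\{\pi: D_l(\pi)<0\}.
\end{cases}
\label{eq:policy}
\end{equation}

\section{Optimal Multiple Stopping: Structural Results}
\label{sec:structure}
\subsection{Value Iteration Algorithm}
\label{subsec:vi}
Set $V_{0,l}=V_{k,0}=0$ and $D_{k,0}=0$. For $k,l\ge1$ define
\begin{equation}
V_{k,l}=\max\{R+KV_{k-1,l-1},\ KV_{k-1,l}\},\qquad D_{k,l}=R+KV_{k-1,l-1}-KV_{k-1,l}.
\label{eq:vi}
\end{equation}
By finite-horizon dynamic programming~\cite{Ber95}, $V_{k,l}$ is the supremum in~\eqref{eq:value} over policies that stop only at times $t<k$. Any policy collects at most $l$ bounded rewards, so its expected reward before time $k$ tends to its full expected reward. Hence $V_{k,l}\uparrow V_l$. Bounded convergence in~\eqref{eq:vi} then justifies~\eqref{eq:bellman} and gives $D_{k,l}\to D_l$ pointwise, for every $\rho\in(0,1]$.

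\subsection{Structure of the Optimal Policy}
\subsubsection{Assumptions}
Appendix~\ref{app:defs} defines total positivity of order two (TP2), the MLR order $\ge_r$, the lines $\mathcal{L}(e_i,\bpi)$ and the face $\mathcal{H}$. As in~\cite{KAB16}, $e_1$ is the largest belief.
\begin{itemize}
\item (A1) $r(1)\ge\dots\ge r(S)$.
\item (A2) The observation matrix $B$ is TP2.
\item (A3) The transition matrix $P$ is TP2.
\item (A4) $c(1)\ge\dots\ge c(S)$, where $c=(I-\rho P)r$.
\end{itemize}
Any total order on $\mathcal{Y}$ may be used in (A2). Poisson observations with $g_1\ge\dots\ge g_S$ satisfy it when larger counts are listed first, because $g_i^yg_j^z\ge g_i^zg_j^y$ for $i<j$ and $y>z$.

\subsubsection{Main Result}
The following is \cite[Theorem~1]{KAB16}. Part~A is stated for all MLR-comparable beliefs, and the switching curve is, as in~\cite{KAB16}, the set of thresholds on the lines through $e_1$.
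\begin{theorem}
\label{thm:main}
Let $\rho\in(0,1]$ and suppose that (A1)--(A4) hold. If $\rho<1$, the policy $\mu^*$ in~\eqref{eq:policy} is optimal. If $\rho=1$, it is optimal from every $(\pi,l)$ from which an optimal policy exists. In both cases, for every $l\ge1$:
\begin{itemize}
\item[A] If $\pi\ge_r\tpi$, then $\mu^*(\pi,l)\le\mu^*(\tpi,l)$. In particular, $\mu^*(\cdot,l)$ is decreasing on all lines $\mathcal{L}(e_1,\bpi)$ and $\mathcal{L}(e_S,\bpi)$.
\item[B] For each $\bpi\in\mathcal{H}$ there is a threshold $\gamma_l(\bpi)\in[0,1]$ such that, for $0\le\gamma\le1$,
\[
(1-\gamma)\bpi+\gamma e_1\in S^l\iff\gamma\ge\gamma_l(\bpi).
\]
The threshold points form a switching curve $\Gamma_l$ that divides $\Pi$ into $S^l$ and $C^l$. Each of these sets is connected ($C^l$ may be empty).
\item[C] $S^{l-1}\subset S^l$, where $S^0=\emptyset$.
\end{itemize}
\end{theorem}

The theorem rests on three propositions, proved in Appendix~\ref{app:proofs}. The first is algebraic, the second concerns only the filter, and the third combines them.
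\begin{proposition}
\label{prop:rec}
For all $k,l\ge1$, we have $D_{1,l}=R$, and recursion~\eqref{eq:rec} holds.
\end{proposition}
\begin{proposition}
\label{prop:K}
Under (A2) and (A3), if $f$ is bounded and MLR increasing, then so is $Kf$.
\end{proposition}
\begin{proposition}
\label{prop:D}
Under (A1)--(A4), for each $k\ge1$, $D_{k,l}(\pi)$ is MLR increasing in $\pi$ and increasing in $l\ge1$.
\end{proposition}

\section{Numerical Examples: Scope of the Theorem}
\label{sec:examples}
The two examples below explain the wording of Theorem~\ref{thm:main} and play no part in its proof. In both, $l=1$ and the observations are Poisson with positive decreasing means.

\subsection{The Transpose in (A4)}
Take
\[
\rho=\tfrac12,\qquad r=\begin{bmatrix}12\\3\\2\end{bmatrix},\qquad
P=\begin{bmatrix}1&0&0\\ 1/2&1/2&0\\0&0&1\end{bmatrix}.
\]
Then (A1)--(A3) hold, and $(I-\rho P')r=(21/4,\,9/4,\,1)'$ is decreasing. At $e_2$, stopping earns $3$, while waiting one step and then stopping earns $15/4$. At $e_3$, stopping earns $2$, while continuing earns at most $1$. Every optimal policy therefore continues at $e_2$ and stops at $e_3$. Since $e_2\ge_r e_3$, Part~A fails on $\mathcal{L}(e_3,e_2)$. So $P$ cannot be replaced by $P'$ in (A4).

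\subsection{The Undiscounted Case}
Take
\[
\rho=1,\qquad r=\begin{bmatrix}1\\0\end{bmatrix},\qquad P=\begin{bmatrix}1&0\\1/2&1/2\end{bmatrix},\qquad \pi=e_2.
\]
Here $c=(0,-1/2)'$, and (A1)--(A4) hold. Stopping at the fixed time $n$ earns $1-2^{-n}$, so $V_1(e_2)=1$. However, $\pi_t(2)>0$ after every sequence of observations, so $R(\pi_t)<1$ and every policy earns less than $1$. The existence proviso at $\rho=1$ therefore cannot be removed.

\section{Conclusion}
The stopping advantage of a multiple stopping POMDP satisfies the closed, order-preserving recursion~\eqref{eq:rec}. Under (A1)--(A4), one induction on it shows that the advantage increases with the belief and with the number of stops left. This yields the monotone policy, the switching curves and the nested stopping sets of~\cite{KAB16}. The proof also shows where each hypothesis is used: (A1) starts the induction, (A4) handles the term $c'\pi$, and (A2) and (A3) handle the operator $K$. Nesting uses none of them.

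\appendices
\section{Preliminaries and Definitions}
\label{app:defs}
\subsection{MLR Ordering}
\begin{definition}
For probability vectors $p,q$ on a totally ordered set, $p\ge_r q$ means that $p(i)q(j)\ge p(j)q(i)$ whenever $i$ precedes $j$. A function $f$ on $\Pi$ is \emph{MLR increasing} if $p\ge_r q$ implies $f(p)\ge f(q)$.
\end{definition}
If a vector $h$ has decreasing entries, then $h'\pi$ is MLR increasing, because
\begin{equation}
h'p-h'q=\sum_{i<j}\big[h(i)-h(j)\big]\big[p(i)q(j)-p(j)q(i)\big].
\label{eq:linear}
\end{equation}

\subsection{MLR Ordering over Lines}
Let $\mathcal{L}(e_i,\bpi)$ be the segment from $\bpi\in\Pi$ to $e_i$, and let $\mathcal{H}=\{\bpi\in\Pi:\bpi(1)=0\}$. Every belief other than $e_1$ lies on exactly one segment $\mathcal{L}(e_1,\bpi)$ with $\bpi\in\mathcal{H}$. We have $e_1\ge_r\pi$, $\pi\ge_r\pi$ and $\pi\ge_r e_S$, and the inequalities defining $\ge_r$ are linear in each argument. Hence
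\begin{equation}
(1-\lambda)\pi+\lambda e_1\ \ge_r\ \pi\ \ge_r\ (1-\lambda)\pi+\lambda e_S,\qquad 0\le\lambda\le1.
\label{eq:lines}
\end{equation}

\subsection{TP2 Ordering}
\begin{definition}
A stochastic matrix $A$ with totally ordered columns is TP2 if $A(i,y)A(j,z)\ge A(i,z)A(j,y)$ whenever $i<j$ and $y$ precedes $z$.
\end{definition}
If $A$ is TP2 and $p\ge_r q$, then $A'p\ge_r A'q$. Indeed, expanding the products gives
\begin{equation}
\begin{split}
&(A'p)(y)\,(A'q)(z)-(A'p)(z)\,(A'q)(y)\\
&\qquad=\sum_{i<j}\big[p(i)q(j)-p(j)q(i)\big]\big[A(i,y)A(j,z)-A(i,z)A(j,y)\big].
\end{split}
\label{eq:CB}
\end{equation}

\section{Proofs of the Propositions and the Theorem}
\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:rec}}
Since $V_{0,l}=0$, we have $D_{1,l}=R$. In~\eqref{eq:vi}, use $\max(a,b)=a+(a-b)^-$ at level $l$ and $\max(a,b)=b+(a-b)^+$ at level $l-1$:
\[
V_{k,l}=R+KV_{k-1,l-1}+D_{k,l}^-,\qquad V_{k,l-1}=KV_{k-1,l-1}+D_{k,l-1}^+.
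\]
For $l=1$ the second equation reads $0=0$. Subtraction cancels the common term:
\begin{equation}
V_{k,l}-V_{k,l-1}=R-\big(D_{k,l-1}^+-D_{k,l}^-\big).
\label{eq:W}
\end{equation}
Insert this into $D_{k+1,l}=R-K(V_{k,l}-V_{k,l-1})$ and use~\eqref{eq:c} to obtain~\eqref{eq:rec}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:K}}
Let $\pi\ge_r\tpi$, and put
\[
p=P'\pi,\qquad q=P'\tpi,\qquad a=B'p=\sigma(\pi,\cdot),\qquad b=B'q=\sigma(\tpi,\cdot).
\]
Applying~\eqref{eq:CB} twice gives $p\ge_r q$ and $a\ge_r b$. Write $v_y=f(T(\pi,y))$ and $w_y=f(T(\tpi,y))$, with the value $0$ where the posterior is undefined. For $i<j$ and $y\preceq z$, multiplying the inequalities for $B$ and for $p\ge_r q$ gives
\[
B(i,y)p(i)\cdot B(j,z)q(j)\ \ge\ B(j,y)p(j)\cdot B(i,z)q(i).
\]
Thus $T(\pi,y)\ge_r T(\tpi,z)$ when both are defined, and so
\begin{equation}
v_y\ge w_z\qquad\text{whenever } y\preceq z\text{ and }a_yb_z>0.
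\label{eq:vw}
\end{equation}
Now $(Kf)(\pi)-(Kf)(\tpi)=\rho\sum_{y,z}a_yb_z(v_y-w_z)$, and the sum converges absolutely. Its diagonal terms are nonnegative by~\eqref{eq:vw}. For $y\prec z$, the terms $(y,z)$ and $(z,y)$ add up to
\[
(a_yb_z-a_zb_y)(v_y-w_z)+a_zb_y\big[(v_y-w_y)+(v_z-w_z)\big].
\]
Since $a_yb_z\ge a_zb_y\ge0$, both products are nonnegative by~\eqref{eq:vw}. For the second, note that $a_zb_y>0$ forces all of $a_y,a_z,b_y,b_z$ to be positive. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:D}}
We use induction on $k$. The function $D_{1,l}=R$ does not depend on $l$, and it is MLR increasing by (A1) and~\eqref{eq:linear}. Suppose that the claim holds for $k$. Then the bounded function
\[
F_l=D_{k,l-1}^+-D_{k,l}^-=\max(D_{k,l-1},0)+\min(D_{k,l},0)
\]
is MLR increasing in $\pi$ and increasing in $l\ge1$. (Between $l=1$ and $l=2$, use $D_{k,0}^+=0\le D_{k,1}^+$.) By Proposition~\ref{prop:rec}, $D_{k+1,l}(\pi)=c'\pi+(KF_l)(\pi)$. This is increasing in $l$ because $K$ preserves inequalities. It is MLR increasing in $\pi$ by (A4), \eqref{eq:linear} and Proposition~\ref{prop:K}. \hfill$\blacksquare$

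\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Monotonicity and nesting:} Let $k\to\infty$ in Proposition~\ref{prop:D}. Then $D_l(\pi)$ is MLR increasing in $\pi$ and increasing in $l$. Parts~A and~C follow from~\eqref{eq:policy}.

\textbf{Connectedness:} By Part~A and~\eqref{eq:lines}, $S^l$ contains the segment from each of its points to $e_1$, and $C^l$ contains the segment from each of its points to $e_S$. Hence both sets are connected.

\textbf{The switching curve $\Gamma_l$:} Since $V_1\le r(1)$, we have $D_l(e_1)\ge D_1(e_1)\ge(1-\rho)r(1)\ge0$. So $S^l$ meets each line $\mathcal{L}(e_1,\bpi)$ in an interval containing $e_1$. Let $\gamma_l(\bpi)$ be the parameter of its lower endpoint.

The endpoint itself lies in $S^l$ because $D_l$ is continuous. Indeed, a fixed policy earns $\alpha'\pi$ for some $\alpha\in[0,l\,r(1)]^S$. Taking suprema over these vectors gives $(KV_l)(\pi)=\rho\sum_y\sup_\alpha\alpha'B_yP'\pi$. Each term is Lipschitz in $\pi$ and is bounded by $l\,r(1)\sum_iB(i,y)$, which is summable in $y$. Thus every $KV_l$, and with it every $D_l$, is continuous. This proves Part~B.

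\textbf{Optimality of $\mu^*$:} This is the usual verification argument. For any policy started from $(\pi,l)$, let $n_t$ be the number of stops left before the action at time $t$. By~\eqref{eq:bellman},
\[
\varepsilon_t=V_{n_t}(\pi_t)-R(\pi_t)\ind(u_t=1)-(KV_{n_{t+1}})(\pi_t)\ge0,
\]
with equality exactly when the action is a maximizer or no stops are left. Taking expectations and telescoping gives
\[
V_l(\pi)-\E\sum_{t<m}\rho^t r(X_t)\ind(u_t=1)=\sum_{t<m}\rho^t\,\E\,\varepsilon_t+\rho^m\,\E\,V_{n_m}(\pi_m).
\]
A policy is therefore optimal if and only if every $\varepsilon_t$ vanishes almost surely and the last term tends to $0$. The policy $\mu^*$ always meets the first condition, and it meets the second when $\rho<1$.

Finally, let $\rho=1$, let $\nu$ be an optimal policy, and run $\nu$ and $\mu^*$ on the same observations. Almost surely $\nu$ takes only maximizing actions. So if the two policies have equally many stops left and $\nu$ stops, then $\mu^*$ stops too. Hence $\mu^*$ never has more stops left than $\nu$. As $V_n\ge0$ increases with $n$, the last term for $\mu^*$ is at most that for $\nu$, and so tends to $0$. \hfill$\blacksquare$

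\end{document}
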